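# Provably Calibrated Bayesian Optimization with Unknown Gaussian Process Hyperparameters: The Sharp Number of Random Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) fits the hyperparameters of a Gaussian process (GP) to data that it selected itself, and then trusts the fitted confidence band. Ha et al. argued that this selection biases the fit, and proposed mixing in random queries. We determine how much harm selection can do and how many random queries undo it.

Let the objective be drawn from a Matérn-$\nu$ GP on $[0,1]^d$ with unknown signal variance and lengthscales, and let $n$ of the $T$ noisy queries be uniformly random. Consider the smallest $\beta$ for which a band of $\sqrt\beta$ posterior standard deviations is valid however the other queries are chosen. For $\nu>1$ and $d\ge2$ it equals, up to logarithmic factors,

$$\Big(1+\frac{T}{(n+1)^{\kappa}}\Big)^{\alpha},\qquad \frac1\alpha=1+\frac{2\nu}{d-1}+\frac{\nu}{\nu-1},\qquad \kappa=1+\frac{2\nu d}{(d-1)(2\nu+d)}.$$

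Ordinary maximum likelihood attains this value, and no method improves on it. Thus about $T^{1/\kappa}$ random queries are necessary and sufficient for a polylogarithmic $\beta$. If $\nu\le1$ or $d=1$, none are needed. We also show that selection can make consistent estimation impossible on a design that would identify the hyperparameter had it been fixed in advance.

## 1 Introduction

Many guarantees for BO rest on one fact. If the objective $f$ is drawn from a known GP, then $|f-\mu|\le\sqrt\beta\,\sigma$ with $\beta=O(\log T)$, where $\mu$ and $\sigma$ are the posterior mean and standard deviation [14]. This holds under every sampling rule, so it can be reused for regret bounds, safety constraints and stopping certificates.

In practice the hyperparameters are estimated from the same adaptively collected data. Ha et al. [9] argued that these estimates can be inconsistent. They proposed adding random queries and fitting a modified loss, and then applied the known-GP confidence bound to the resulting estimate. This raises three questions. Can selection really mislead estimation, given that the sampling rule cancels from the likelihood? Is a consistent estimate enough for a valid band? How many random queries are needed?

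We answer all three for Matérn kernels. Our contributions are:

- We construct a sampling rule under which no estimator of the signal variance is consistent, although its query locations would identify that variance if fixed in advance (Theorem 4.1).
- We prove that every valid band must be polynomially inflated unless polynomially many queries are random, even when the hyperparameter is estimated at a polynomial rate (Theorem 4.2).
- We prove a matching upper bound for the maximum likelihood plug-in band, for every number of random queries (Theorem 6.3).

## 2 Related Work

Bull [3] showed that expected improvement with standard hyperparameter estimates can fail to converge. Later methods enlarge the function class over time or balance several lengthscales [1, 20]. Capone et al. [4] give uniform error bounds with unknown hyperparameters, with a factor $\beta$ that grows like $\sum_t y_t^2$. Neiswanger and Ramdas [13] use martingales to obtain bands robust to a misspecified prior. For fixed designs, Zhang [19] and Tang et al. [15] study which Matérn hyperparameters can be estimated, and how fast.

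The closest work is by Wang [17], who proves that GP-UCB with maximum likelihood is no-regret. That paper controls prediction error at the queried points under any sampling rule. It notes that this does not control the error relative to $\sigma$ across the domain, and obtains a valid band under an additional condition on the estimation error. It also shows that learning $f$ need not give proportional information about its covariance. We determine the worst-case error relative to $\sigma$ without additional conditions. Like Wang, we transfer concentration bounds to the estimate through the likelihood ratio.

A related question concerns a fixed, unknown element of a reproducing kernel Hilbert space (RKHS), where standard bands grow with the information gain [5]. Whether they must was asked in [16]; see [12] for a lower bound and [10] for recent work. In our setting $f$ really is a GP draw, and a single unknown scalar causes the whole loss.

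Our proofs use several older ideas. Feedback can make two models indistinguishable [2] and least squares inconsistent [11]. We also use Cholesky perturbation bounds [8], a decay argument of Combes–Thomas type [6], and a covering argument in the spirit of Yomdin [18].

## 3 Problem Statement

Let $\mathcal X=[0,1]^d$, fix $\nu>0$, and put $s=\nu+d/2$. For $\theta\in\Theta=[\theta_-,\theta_+]^{d+1}$, where $0<\theta_-<\theta_+$, define

$$\lambda_\theta(\xi)=\Big(\theta_0+\sum_{j=1}^d\theta_j\xi_j^2\Big)^s,\qquad k_\theta(x,x')=(2\pi)^{-d}\int\frac{e^{i\xi\cdot(x-x')}}{\lambda_\theta(\xi)}\,d\xi.$$

This parametrizes the Matérn-$\nu$ kernels with a signal variance and one lengthscale per coordinate. Under $P_\theta$ we have $f\sim\mathcal{GP}(0,k_\theta)$ and $y_t=f(x_t)+\zeta_t$, with independent $N(0,1)$ noise. Any known noise variance reduces to this case by scaling.

A *policy with $n$ random queries* has a set $J\subset\{1,\dots,T\}$ of $n$ rounds, fixed in advance. In these rounds $x_t$ is uniform on $\mathcal X$ and independent of $f$ and the past. In the other rounds $x_t$ is any possibly randomized function of the past.

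Write $\mathcal L(\theta)$ for the log marginal likelihood of all $T$ observations, and $\mu_\theta,\sigma_\theta$ for the posterior mean and standard deviation. A *band with factor $\beta$* has a data-dependent center $\hat f$ and half-width $\sqrt\beta\,\sigma_{\hat\theta}$, for some data-dependent $\hat\theta\in\Theta$. It *covers* if

$$|f(x)-\hat f(x)|\le\sqrt\beta\,\sigma_{\hat\theta}(x)\quad\text{for all }x\in\mathcal X.$$

With $\alpha,\kappa$ as in the abstract, set

$$\beta^\star=\begin{cases}\big(1+T/(n+1)^\kappa\big)^\alpha,&\nu>1\text{ and }d\ge2,\\1,&\text{otherwise.}\end{cases}$$

**Notation.** Constants $c,C$ depend only on $d,\nu,\Theta$, and $\asymp$ hides such constants. We write $X\lesssim Y$ for $X\le(\log T)^CY$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $o(T^{-K})$ for every $K$, uniformly in the hyperparameter and the policy. Polynomially many such events hold simultaneously w.o.p.

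## 4 Issues in Estimating GP Hyperparameters from Adaptive Queries

### 4.1 Inconsistency Caused by Selection

**Theorem 4.1.** *Let $\nu>1$ and $d\ge2$, and let $\theta\ne\theta'$ have proportional kernels. There is an infinite-horizon policy with the following properties.*

1. *No estimator is consistent under both $P_\theta$ and $P_{\theta'}$.*
2. *Fix any sequence of locations that the policy can produce. Noisy observations of a fresh GP draw at these locations determine its signal variance almost surely.*

The policy queries points where the two posterior means agree. Each observation is then almost equally likely under both models, however much it reveals about $f$.

### 4.2 Uncertainty That a Consistent Estimate Does Not Remove

Random queries restore consistency (Proposition 6.1). The remaining estimation error can still invalidate every narrow band.

**Theorem 4.2.** *Let $\nu>1$ and $d\ge2$. There is a constant $C_0$ such that the following holds whenever $\beta^\star\ge(\log T)^{C_0}$. For every set $J$ of $n$ random rounds, there are a policy and $\theta,\theta'\in\Theta$ with proportional kernels such that every band with factor $\beta\le\beta^\star/(\log T)^{C_0}$ satisfies*

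$$\min\{P_\theta(\text{covers}),\,P_{\theta'}(\text{covers})\}\le\tfrac12+o(1).$$

*Moreover, the policy's average regret tends to zero in probability.*

Here the two posterior means agree on a surface and cross it with different slopes. Each observation moves the surface slightly, so queries that follow it vary in height. Both models use this variation to estimate the slope, and they become confident of different values.

The loss needs both adaptivity and unknown hyperparameters. For a fixed design, $f(x)-\mu_\theta(x)$ is Gaussian with variance $O(\sigma_\theta^2(x))$ under every member of the family. A union bound over grids of $x$ and $\theta$ then gives $\beta=O(\log T)$.

## 5 Calibrated GP Hyperparameter Estimation for Bayesian Optimization

The optimal procedure keeps the random queries of [9] and uses the ordinary likelihood.

**Algorithm 1.**

1. Query uniformly at random in the rounds in $J$. Use any acquisition rule in the other rounds.
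2. Choose $\hat\theta\in\Theta$ with $\mathcal L(\hat\theta)\ge\max_\Theta\mathcal L-\log T$.
3. Report $\mu_{\hat\theta}\pm\sqrt\beta\,\sigma_{\hat\theta}$ with $\beta=(\log T)^C\beta^\star$.

Step 2 includes maximum likelihood and, for large $T$, maximum a posteriori estimation with a bounded log prior. Our analysis uses the fact that the likelihood includes the adaptive observations.

## 6 Theoretical Analysis

Let $\theta^*$ be the true hyperparameter and $\hat\theta$ the estimate of Algorithm 1. Put

$$\rho=(n+1)^{-1/(2\nu+d)},\qquad r_0=T^{-1/(2\nu)},\qquad g=\mu_{\hat\theta}-\mu_{\theta^*}.$$

For a region $Q$, let $n_Q$ be the number of queries in $Q$ and $K_Q$ their Gram matrix under $\theta^*$. Write $I(Q)=\log\det(\mathrm I+K_Q)$. The Hölder seminorm $[\,\cdot\,]_\nu$ is defined in Appendix A.2. All proofs are in Appendix B.

**Proposition 6.1.** *Under every policy, w.o.p.:*

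1. $\mathrm{err}(\hat\theta):=\rho^2|\hat\theta_0-\theta_0^*|+\max_{j\ge1}|\hat\theta_j-\theta_j^*|\lesssim\rho^{d/2}$;
2. $\sup_{\mathcal X}|g|\lesssim\rho^\nu$ *and* $[g]_\nu\lesssim1$;
3. $\big|\sum_{x_t\in Q}g(x_t)\big|\lesssim\sqrt{n_Q}$ *for every dyadic cube $Q$ with side in $[r_0,1]$.*

The effect of the estimation error at a point depends only on the information gained nearby.

**Proposition 6.2.** *For each $x\in\mathcal X$ and $R\in[r_0,\rho]$, w.o.p.,*

$$\frac{|g(x)|}{\sigma_{\theta^*}(x)}\lesssim1+R^{-\nu}\sup_{B(x,R)}|g|+\rho^{d/2}\sqrt{I(B(x,R))}.$$

If $g(x)$ is large, Proposition 6.1 confines heavy sampling around $x$ to the vicinity of a hypersurface. This limits $I(B(x,R))$ and gives our main upper bound.

**Theorem 6.3.** *Let $\nu>0$, $d\ge1$ and $0\le n<T$. Under every policy with $n$ random queries, w.o.p.,*

$$|f(x)-\mu_{\hat\theta}(x)|\lesssim\sqrt{\beta^\star}\,\sigma_{\hat\theta}(x)\quad\text{for all }x\in\mathcal X.$$

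**Discussion.** Theorems 4.2 and 6.3 determine the optimal factor up to logarithms. The failure probabilities in Theorem 6.3 are summable, so along an infinite run the band almost surely covers at all large times. For the Matérn-5/2 kernel, the rates are:

| $d$ | Optimal $\beta$ with no random queries | Random queries needed for polylogarithmic $\beta$ |
|---|---|---|
| 1 | polylogarithmic | none |
| 2 | $T^{3/23}$ | $T^{7/17}$ |
| 3 | $T^{6/31}$ | $T^{16/31}$ |
| 6 | $T^{3/11}$ | $T^{11/17}$ |

The EXP3 scheme of [9] guarantees order $\sqrt T$ random queries through its minimum exploration probability. For $\nu>1$, that many suffice for every acquisition rule exactly when $d(d-1)\le2\nu$.

## 7 Conclusion and Limitation

Adaptive selection can mislead GP hyperparameter estimation, and consistency alone does not make the fitted band valid. We have found the optimal band width for every number of random queries and shown that ordinary maximum likelihood attains it.

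**Limitation.** The lower bounds are worst cases over sampling rules. They do not show that GP-UCB or expected improvement is itself miscalibrated. We assume known smoothness and noise variance, a compact parameter set and a well-specified family. The powers of $\log T$ are not optimized.

## Appendix A Preliminaries

Throughout, $T$ is large, $q=\lceil\nu\rceil-1$ and $\eta=(d-1)/(2\nu+d-1)$. For $\nu>1$ and $d\ge2$,

$$1/\alpha=1/\eta+\nu/(\nu-1),\qquad\kappa(2\nu+d)=2\nu+d/\eta.\tag{1}$$

### A.1 Gaussian Processes

We regard $f$ as defined on $\mathbb R^d$. For a symbol $m$, put $\langle u,v\rangle_m=(2\pi)^{-d}\int m\,\hat u\,\overline{\hat v}$, and let $m(\mathrm D)$ be the Fourier multiplier. The RKHS of $k_\theta$ is $H=H^s(\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle_\theta=\langle\cdot,\cdot\rangle_{\lambda_\theta}$. Put $[u,v]=\sum_tu(x_t)v(x_t)$. Then

$$\langle\mu_\theta,v\rangle_\theta+[\mu_\theta,v]=\sum_ty_tv(x_t)\quad(v\in H),\qquad\sigma_\theta^2(x)=\sup_{v\ne0}\frac{v(x)^2}{\|v\|_\theta^2+[v,v]}.\tag{2}$$

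Hence $\|\mu_\theta\|_\theta\le|y|$, $\sigma_\theta\asymp\sigma_{\theta'}$ and $\sigma_\theta\ge cT^{-1/2}$. Also $|y|\le T$ w.o.p. The posterior variance of a linear functional $\ell$ is

$$\min_w\Big\{\mathrm{Var}_\theta\Big(\ell(f)-\sum_tw_tf(x_t)\Big)+|w|^2\Big\},\tag{3}$$

where the locations are treated as fixed. These formulas hold under every policy. In particular, posterior variances can be bounded as if the realized design had been fixed in advance.

### A.2 Smoothness and Moments

The spectral density gives, for $|a|=q$ and $|x-x'|\le r$,

$$\mathrm{Var}\big(\partial^af(x)-\partial^af(x')\big)\le Cr^{2(\nu-q)}\log(2+1/r).\tag{4}$$

Define

$$[u]_\nu=\max_{|a|=q}\ \sup_{x,x'\in[-1,2]^d}\frac{|\partial^au(x)-\partial^au(x')|}{(|x-x'|+r_0)^{\nu-q}}.$$

On a cube of side $r\ge cr_0$, the degree-$q$ Taylor remainder of $u$ has derivatives of order $j\le q$ bounded by $C[u]_\nu r^{\nu-j}$.

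Let $\|\cdot\|_{\rm mom}$ be the $L^p$ norm with $p=\log^2T$. If $\|Z\|_{\rm mom}\lesssim1$, then $|Z|\lesssim1$ w.o.p., and the same holds for any conditional expectation of $Z$. Dudley's bound and Gaussian concentration give $\|[f]_\nu\|_{\rm mom}\lesssim1$.

Let $M=\sum_th_tZ_t$, with predictable $h_t$ in a Hilbert space and conditionally standard normal $Z_t$. Put $V=\sum_t\|h_t\|^2$. The Burkholder–Davis–Gundy inequality gives $\|M\|_{L^p}\le Cp\|\sqrt V\|_{L^p}$ for $p\ge2$. If $V\le T$, stopping at dyadic levels of $V$ yields

$$\big\|M/\sqrt{1+V}\big\|_{\rm mom}\lesssim1.\tag{5}$$

A real-valued $M$ with $V\le v$ is sub-Gaussian with variance parameter $v$.

### A.3 Information Gain

For jointly Gaussian vectors $X,Y$, we have $\mathrm{Cov}(X+Y)\preceq2\,\mathrm{Cov}X+2\,\mathrm{Cov}Y$. Therefore

$$\log\det(\mathrm I+\mathrm{Cov}(X+Y))\le2\log\det(\mathrm I+\mathrm{Cov}X)+2\,\mathrm{tr}\,\mathrm{Cov}Y.\tag{6}$$

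For a list $U$ of at most $T$ points, let $I(U)=\log\det(\mathrm I+K_U)$. This quantity is subadditive in $U$. If $U$ is a sublist of the queries, their posterior variances just before being queried sum to at most $CI(U)$ [14, Lemmas 5.3–5.4]. Indeed, dropping the other observations only increases these variances.

Suppose $U$ is covered by cubes $Q$ of side $r_Q\ge r_0$, each containing $n_Q$ of its points. On each cube apply (6), with $X$ given by the Taylor polynomial, which has bounded rank, and $Y$ by the remainder. By (4),

$$I(U)\lesssim\sum_Q(1+n_Qr_Q^{2\nu}).\tag{7}$$

### A.4 Querying Where Two Models Agree

Consider two Gaussian models $P,P'$ with posterior means $\mu_t,\mu'_t$ and covariances $c_t\preceq c'_t$. Put

$$g_t=\mu'_t-\mu_t,\qquad\sigma_t^2=c_{t-1}(x_t,x_t),\qquad v_t=1+\sigma_t^2,\qquad v'_t=1+c'_{t-1}(x_t,x_t).$$

If $g_{t-1}(x_t)=0$, the models share the innovation $e_t=y_t-\mu_{t-1}(x_t)$, which is conditionally $N(0,v_t)$ under $P$. The update is then

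$$g_t-g_{t-1}=\Big(\frac{c'_{t-1}(\cdot,x_t)}{v'_t}-\frac{c_{t-1}(\cdot,x_t)}{v_t}\Big)e_t.\tag{8}$$

The Kullback–Leibler (KL) divergence between the two predictive laws of $y_t$ is at most $(v'_t-v_t)^2$.

## Appendix B Theoretical Derivations

### B.1 Proof of Theorem 4.1

Let $P=P_\theta$ have the smaller variance, and let $P'=P_{\theta'}$. Write $\mathbf e_j$ for the coordinate vectors.

Query $x_1=\mathbf e_d$ and $x_2=0$. The vector $(1,-1)$ is an eigenvector of their Gram matrix, so for these labels $g_2(\mathbf e_d)=-g_2(0)>0$. Let $E$ be the event $|(y_1,y_2)-(M,-M)|\le1$. By linearity and continuity, there are $b,b'>0$ such that for all large $M$, on $E$,

$$g_2(u\mathbf e_1+\mathbf e_d)\ge b'M,\qquad g_2(u\mathbf e_1)\le-b'M\qquad(0\le u\le b).$$

Fix a sequence $(u_t)$ dense in $[0,b]$. In round $t\ge3$, query the lowest zero of $g_{t-1}$ on $u_t\mathbf e_1+[0,1]\mathbf e_d$. If there is none, *abort*: query $u_t\mathbf e_1$ in this and every later round.

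*The policy avoids abort with positive probability.* Stop (8) at abort. For every functional $\ell$, the conditional variances of the martingale $\ell(g_t-g_2)$ sum to at most $2c_2(\ell,\ell)+2c'_2(\ell,\ell)$, because posterior variance reductions telescope. So $g_t-g_2$ is a sub-Gaussian field for a multiple of the canonical metric of $k_\theta$.

Dudley's bound gives $\mathbb E[\sup_{\mathcal X}|g_t-g_2|\mid E]\le C$, uniformly in $t$ and $M$. By Doob's inequality, $P(\text{abort}\mid E)\le C/(b'M)$, which is less than one for large $M$.

*The data carry finite information.* All queries lie in a two-dimensional square. Cover it with cubes of side $j^{-1/(2\nu+2)}$. By (7), any $j$ queries have information gain at most $Cj^{1/(\nu+1)}\log^C(2j)$. The $j$-th largest $\sigma_t^2$ is therefore at most $Cj^{-\nu/(\nu+1)}\log^C(2j)$. Since $\nu>1$, we obtain $\sum_t\sigma_t^4\le C$.

By Appendix A.4, the laws of the data stopped at abort have finite KL divergence. Hence $P\ll P'$ on the event of no abort, and the two data laws are not mutually singular. An estimator consistent under both would make them singular, by passing to an almost surely convergent subsequence. This proves part 1.

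*The frozen design identifies the variance.* Because $(u_t)$ is dense, every realized design has infinitely many distinct accumulation points $z_1,z_2,\dots$. For a fresh draw, averaging observations along a subsequence converging to $z_j$ recovers $f(z_j)$ almost surely. Standardize the innovations of $f(z_1),f(z_2),\dots$ using $k_\theta$. They are i.i.d. centered normal, with variance equal to the unknown multiple of $k_\theta$. The law of large numbers proves part 2. ∎

### B.2 Proof of Theorem 4.2

We need a perturbation bound for (8).

**Lemma B.1.** *Suppose $c_0\preceq c'_0\preceq(1+\epsilon)c_0$, with $\epsilon\le1$. For every sequence of at most $T$ locations and every functional $\ell$,*

$$\sum_tv_t\Big(\frac{c'_{t-1}(\ell,x_t)}{v'_t}-\frac{c_{t-1}(\ell,x_t)}{v_t}\Big)^2\le C\epsilon^2(\log T)^2c_0(\ell,\ell).$$

*Proof.* Assume $c_0(\ell,\ell)>0$. For $u\in[0,1]$, let $\Sigma(u)$ be the covariance of $(y_1,y_2,\dots,\ell(f))$ under $c_0+u(c'_0-c_0)$. Let $\Sigma=\Gamma\Gamma^\top$ be its Cholesky factorization.

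The matrix $X=\Gamma^{-1}\dot\Gamma$ is lower triangular, and $X+X^\top=\Gamma^{-1}\dot\Sigma\Gamma^{-\top}$ has norm at most $\epsilon$. Split the triangle into its diagonal and $O(\log T)$ dyadic levels of blocks, where blocks on one level share no rows or columns. This gives $\|X\|\le C\epsilon\log T$, as in [8].

The last row $\gamma$ of $\Gamma$ satisfies $\dot\gamma=\gamma X$ and $|\gamma|^2\le2c_0(\ell,\ell)$. Its $t$-th entry is $c_{t-1}(\ell,x_t)/\sqrt{v_t}$ at $u=0$ and $c'_{t-1}(\ell,x_t)/\sqrt{v'_t}$ at $u=1$. Integrate in $u$ and use $1\le v'_t/v_t\le1+\epsilon$. ∎

**Parameters.** Let $G=(\log T)^A$. In this proof only, take $\rho\asymp G^{-A'}(n+1)^{-1/(2\nu+d)}$, with $1/(2\rho)$ an integer. The constants $C$ and hidden logarithmic powers below do not depend on $A$ or $A'$, which we take large. Thus $G^C\rho=o(1)$, and any quantity $\lesssim G^{-1}$ is $o(1)$. Set

$$\epsilon=\frac{\rho^{d/2}}{G^2},\qquad S=\frac{\rho^{\nu-1}}G,\qquad z^2=(T\rho^{2\nu+d/\eta})^\alpha,$$

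$$m=z^2\rho^{-d},\qquad L=\rho z^{-1/(\nu-1)},\qquad h=(m/T)^{1/(2\nu)}.$$

By (1), $TL^{2\nu}=m^{1/\eta}$ and $(L/h)^{d-1}=m$. Also $z^2$ equals $\beta^\star$ up to a power of $\log T$ depending on $A,A'$. For $C_0$ large we therefore have $z\ge G^{A'}$. It follows that $r_0\le h\le L=o(\rho)$ and $n\le\rho^{-2\nu-d}=o(T)$.

Fix $\theta$ in the interior of $\Theta$, define $\theta'$ by $k_{\theta'}=(1+\epsilon)k_\theta$, and put $P=P_\theta$. Our policy ignores the random rounds, so we may treat their observations as arriving last.

**Step 1: An initial grid and an auxiliary model.** Query each point of $2\rho\mathbb Z^d\cap\mathcal X$ exactly $\lceil\rho^{-2\nu}\rceil$ times. This takes $o(T)$ rounds and has information gain $I_0\lesssim\rho^{-d}$. Let $(\mu_0,c_0)$ and $(\tilde\mu_0,c'_0)$ be the resulting posteriors under $\theta$ and $\theta'$.

Write $\mathrm{sd}_t$ for the posterior standard deviation under $P$ after $t$ further queries. Polynomial interpolation on nearby grid points and (4) give, on $\mathcal X$,

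$$\mathrm{sd}_0(\partial^af(x))\lesssim\rho^{\nu-|a|}\qquad(|a|\le q).\tag{9}$$

Put $r=\min(L,\rho/z)$. Using (4) when $\nu\le2$ and (9) when $\nu>2$, we get

$$\mathrm{sd}_0\big(\partial_df(x)-\partial_df(x')\big)\lesssim\rho^{\nu-1}/z\qquad(|x-x'|\le2r).\tag{10}$$

Let $\mathcal C=x^\circ+[-\rho,\rho]^d$ be a grid cell containing a maximizer of $\mu_0$ over $\mathcal X$. Fix $\phi_0\in C_c^\infty$ equal to the last coordinate on $[-1,1]^d$, and put $\phi(x)=S\rho\,\phi_0((x-x^\circ)/\rho)$.

Define $P'$ as follows. The grid data have the same law as under $P$, and given them $f\sim\mathcal{GP}(\mu_0+\phi,c'_0)$. We claim that $P'$ and $P_{\theta'}$ are $o(1)$ apart in total variation, jointly for $f$ and the data.

The KL divergence between their laws for the grid data is at most $C\epsilon^2I_0$. The squared Cameron–Martin norm of $c'_0$ is $\|v\|_{\theta'}^2+[v,v]$, with the sum over grid queries. In this norm, $\phi$ has size at most $C/G$. Subtracting the equations (2) shows that $\tilde\mu_0-\mu_0$ has size at most $\epsilon\|\mu_0\|_\theta$. Moreover $\mathbb E\|\mu_0\|_\theta^2=\mathrm{tr}\,K(K+\mathrm I)^{-1}\le I_0$, where $K$ is the Gram matrix of the grid queries. The total KL divergence is thus $\lesssim G^{-2}$, and Pinsker's inequality proves the claim.

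It now suffices to treat $P$ and $P'$. We use the notation of Appendix A.4, with $g_0=\phi$. By (3), $c_t\preceq c'_t\preceq(1+\epsilon)c_t$ for all $t$.

**Step 2: The policy.** A *column* is a segment $x^\circ+(\{u\}\times[-\rho,\rho])$, with $u\in(h/G)\mathbb Z^{d-1}\cap[0,L]^{d-1}$. There are $m'\asymp G^{d-1}m$ columns. Put

$$N=2\lfloor T/(8m')\rfloor\asymp G^{1-d}h^{-2\nu},$$

which tends to infinity. At step $t$, the policy queries the lowest zero of $g_{t-1}$ in its current column. If there is none, it aborts and queries $x^\circ$ from then on. Call step $t$ *good* if $\sigma_t^2\le1/(8N)$.

- In phase 1, it visits the columns in turn, for $N$ consecutive steps each.
- It then selects the good step $t_\circ$ of phase 1 for which $\partial_df(x_{t_\circ})$ has the smallest current posterior variance. If there is no good step, it takes $t_\circ=1$.
- In phase 2, it spends all remaining steps, at least $T/2$, in the column of $x_{t_\circ}$.

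Let $T'$ be the last step. All but $o(T)$ queries lie in $\mathcal C$. Under both hyperparameters, $f$ is continuous and $\sup_{\mathcal X}|f-\mu_0|\to0$ in probability. Hence the average regret tends to zero in probability.

**Step 3: The zero set moves little.** Stop (8) at abort. Apply Lemma B.1 from time $0$ to values and first derivatives of $f$, and from time $t-1$ to $f(x_t)$. By (9) and sub-Gaussian tails, w.o.p. under $P$, for all $t$ and all $j\ge t-1$,

$$\sup_{\mathcal X}|g_t-\phi|\lesssim\epsilon\rho^\nu,\qquad\sup_{\mathcal X}|\nabla(g_t-\phi)|\lesssim\epsilon\rho^{\nu-1},\qquad|g_j(x_t)|\lesssim\epsilon\sigma_t.\tag{11}$$

The suprema follow from a polynomially fine net. Indeed, $\|g_t-\phi\|_H\le C\sum_j|e_j|\le T^2$ w.o.p., and elements of $H$ have Hölder gradients because $\nu>1$.

Work on this event. On $\mathcal C$ we have $g_t=\phi+o(S\rho)$ and $\nabla g_t=S\mathbf e_d+o(S)$. So the policy never aborts, and each zero set in $\mathcal C$ is a 1-Lipschitz graph of height $o(\rho)$.

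Let $\bar x_t$ be the zero of $g_{T'}$ in the column of $x_t$. If $x'$ is $\bar x_t$ or a later query in that column, (11) and (9) give

$$|x'-x_t|\lesssim\epsilon\sigma_t/S,\qquad\mathrm{sd}_0\big(f(x')-f(x_t)\big)\lesssim\epsilon G\sigma_t.\tag{12}$$

For a set $U$ of steps, apply (6) under $c_0$ to $f(x_t)=f(\bar x_t)+(f(x_t)-f(\bar x_t))$. The trace term is $o(1)\sum_U\sigma_t^2$ and can be absorbed. This leaves

$$\sum_{t\in U}\sigma_t^2\le C\,I\big((\bar x_t)_{t\in U}\big).$$

The points $\bar x_t$ are covered by $O(m)$ cubes of side $h$, and also by $O(1)$ cubes of side $L$. In phase 2 they all coincide. By (7),

$$\sum_t\sigma_t^2\lesssim m,\qquad\sum_{t\in U}\sigma_t^2\lesssim1+|U|L^{2\nu},\qquad\sum_{\text{phase 2}}\sigma_t^2\lesssim1.\tag{13}$$

In particular, the number of steps that are not good is $\lesssim Nm$, which is $o(T)$.

**Step 4: The data do not separate $P$ from $P'$.** Take $U=\{t:\sigma_t^2\ge GL^{2\nu}\}$ in (13). Absorbing the last term gives $\sum_U\sigma_t^2\lesssim1$. Since $z^2L^{2\nu}\le1$, the one-step KL divergences sum to at most

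$$\epsilon^2\sum_t\sigma_t^4\lesssim\epsilon^2(1+GL^{2\nu}m)\le2G^{-3}.$$

Now reveal the random locations $X_1,\dots,X_n$. Their labels contribute conditional KL divergence at most

$$\sum_i\big(g_{T'}(X_i)^2+\epsilon^2c_{T'}(X_i,X_i)\big).$$

By (9) and (11), its mean over the locations is $\lesssim n(S^2\rho^{d+2}+\epsilon^2\rho^{2\nu})\le2G^{-2}$.

Thus, with $P$-probability $1-o(1)$, all the conditional divergences sum to at most $1/G$. Stop the data just before this sum would exceed $1/G$, and apply Pinsker's inequality to the stopped laws. The full data laws under $P$ and $P'$ are therefore $o(1)$ apart in total variation.

**Step 5: The zero set moves enough.** Consider a good step $t$ in the first half of a phase 1 visit, and pair it with $t^+=t+N/2$. Put $\Delta_j=c'_j-c_j$, so that $0\preceq\Delta_j\preceq\epsilon c_j$. By (8),

$$g_{t^+-1}(x_t)=\sum_{j=t}^{t^+-1}a_je_j,\qquad a_j=\frac{\Delta_{j-1}(x_t,x_j)-c_{j-1}(x_t,x_j)\Delta_{j-1}(x_j,x_j)/v_j}{v'_j}.$$

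We first bound $a_j$ from below. Let $w$ attain (3) for $c'_{j-1}(x_t,x_t)$. Then $|w|^2\le2\sigma_t^2\le1/(4N)$.

Take a bump $0\le\chi\le1$ supported in the open ball of radius $h/G$ around $x_t$, with $\chi(x_t)=1$ and $\|\chi\|_\theta\le C(h/G)^{-\nu}$. The only queries so far in its support are the at most $N$ in the same column. Hence $|\sum_iw_i\chi(x_i)|\le1/2$. Using the same $w$ in (3) for $c_{j-1}$, and testing against $\chi$, we get

$$\Delta_{j-1}(x_t,x_t)\ge\epsilon\Big\|k_\theta(x_t,\cdot)-\sum_iw_ik_\theta(x_i,\cdot)\Big\|_\theta^2\ge c\epsilon(h/G)^{2\nu}\ge G^{-C}\epsilon/N.$$

By (12), the $\Delta_{j-1}$-variance of $f(x_j)-f(x_t)$ is $\lesssim\epsilon^3G^2/N$, which is negligible in comparison. So $\Delta_{j-1}(x_t,x_j)$ and $\Delta_{j-1}(x_j,x_j)$ both equal $(1+o(1))\Delta_{j-1}(x_t,x_t)$. Also $|c_{j-1}(x_t,x_j)|\le C\sigma_t=o(1)$. Consequently, on the event of Step 3, for a small constant $c$,

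$$a_j\ge a_-:=c\epsilon(h/G)^{2\nu}.$$

To avoid conditioning on that event, define $M_t=\sum_j\max(a_j,a_-)e_j$, with $a_j=0$ after abort. On the event, $M_t=g_{t^+-1}(x_t)$. For good $t$, the sum of the conditional variances of $M_t$ is always at least $G^{-C}\epsilon^2/N$. By Lemma B.1 it is always $\lesssim\epsilon^2/N$.

The Paley–Zygmund inequality now shows that, given the past before step $t$, we have $M_t^2\ge G^{-C}\epsilon^2/N$ with probability at least $p_0=G^{-C}$. Call such a pair *successful*.

In column $i$, let $Y_i$ be the fraction of first-half steps that are good, and $Y'_i$ the fraction that are good and successful. The variables $Y'_i-p_0Y_i$ are bounded and have nonnegative conditional means given the earlier columns. By Step 3, $\sum_iY_i\ge m'/2$ w.o.p. Since $m'\ge\rho^{-d}$, Azuma's inequality gives $\sum_iY'_i\ge p_0m'/4$ w.o.p.

There are therefore $N_*\ge G^{-C}T$ disjoint successful pairs. Because $g_{t^+-1}(x_{t^+})=0$, each satisfies

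$$\frac{G^{-C}\epsilon}{S\sqrt N}\le|x_{t^+}-x_t|\lesssim\frac{\epsilon}{S\sqrt N}\le G^C\epsilon L/z.\tag{14}$$

The upper bound is $o(r)$, including its hidden logarithms. It also bounds $|\bar x_t-x_t|$ for every good $t$.

**Step 6: The two posteriors separate at a point.** For a successful pair, let $b_t$ be the average of $\partial_df$ between $x_t$ and $x_{t^+}$. The difference quotient of the two labels observes $b_t$ with noise variance at most $\tau^2=G^CS^2N/\epsilon^2$. Distinct pairs use distinct observations.

Let $K_b$ be the prior covariance of the vector $(b_t)$, with the locations treated as fixed. After phase 1, the trace of its posterior covariance is at most

$$\mathrm{tr}\,K_b(\mathrm I+K_b/\tau^2)^{-1}\le\tau^2\log\det(\mathrm I+K_b/\tau^2)\lesssim\tau^2+N_*L^{2\nu-2}.$$

The last inequality uses (6) with one Taylor polynomial, since all these pairs lie in a ball of radius $CL$. Now $\tau^2/N_*\le G^C\rho^{2\nu-2}/z^2$ and $L^{\nu-1}=\rho^{\nu-1}/z$. So some $b_t$ has posterior standard deviation at most $G^C\rho^{\nu-1}/z$. By (10) and the choice of $t_\circ$, a bound of the same form holds for $\partial_df$ throughout $\mathcal C\cap B(x_{t_\circ},2r)$.

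Put $\bar x=\bar x_{t_\circ}$. By (13), some step of phase 2 has $\sigma_t\lesssim T^{-1/2}$. By (12), $\mathrm{sd}_{T'}(f(\bar x))\lesssim T^{-1/2}$.

We also have $T^{-1/2}\le r\rho^{\nu-1}/z$. For $r=L$, this says $TL^{2\nu}\ge1$. For $r=\rho/z$, it says $T\rho^{2\nu}\ge z^4$, which holds because $\alpha<1/2$. At $x^\dagger=\bar x+r\mathbf e_d$ we conclude that

$$\mathrm{sd}_{T'}(f(x^\dagger))\le G^Cr\rho^{\nu-1}/z,\qquad g_{T'}(x^\dagger)\ge Sr/2\ge G^{-C}z\,\mathrm{sd}_{T'}(f(x^\dagger)).\tag{15}$$

This is an event of the data. By Step 4 it has probability $1-o(1)$ under both $P$ and $P'$.

Since $G^{-C}z\to\infty$, the value $f(x^\dagger)$ lies within $g_{T'}(x^\dagger)/4$ of $\mu_{T'}(x^\dagger)$ with $P$-probability $1-o(1)$. The same holds for $\mu'_{T'}(x^\dagger)$ under $P'$. The random observations only decrease posterior variances. So, for $C_0$ large, the band's half-width at $x^\dagger$ is less than $g_{T'}(x^\dagger)/4$.

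Let $F$ be the data event that $\hat f(x^\dagger)$ lies below the midpoint of these two means. Up to probability $o(1)$, coverage requires $F$ under $P$ and its complement under $P'$. By Step 4,

$$P(\text{covers})+P'(\text{covers})\le1+o(1).$$

Step 1 lets us replace $P'$ by $P_{\theta'}$. ∎

### B.3 Proof of Proposition 6.1

From now on $\rho$ is as in Section 6, and the subscript $*$ stands for $\theta^*$.

**Transferring bounds to the estimate.** Round $\hat\theta$ to a grid of mesh $T^{-3}$ in $\Theta$. This changes $\lambda_{\hat\theta}$ by a factor $1+O(T^{-3})$. On $\{|y|\le T\}$, it changes $\mathcal L$ by $O(1)$ and, by (2), changes $\mu_{\hat\theta}$ by $O(T^{-2})$ in $H$. These changes affect none of our claims.

We may therefore assume that $\hat\theta$ lies on the grid and that $\mathcal L(\hat\theta)\ge\mathcal L(\theta^*)-2\log T$. The policy cancels from likelihood ratios. So for every data event $E\subset\{|y|\le T\}$,

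$$P_*(E,\ \hat\theta=\theta)\le T^2P_\theta(E).\tag{16}$$

Sum over the grid. If a property of $\theta$ and the data holds w.o.p. under each $P_\theta$, then it holds for $\hat\theta$ w.o.p. under $P_*$.

**Part 3.** Under $P_\theta$, the sum $\sum_{x_t\in Q}(y_t-\mu_\theta(x_t))$ is the conditional expectation of $\sum_{x_t\in Q}\zeta_t$ given the data. By (5), its absolute value is $\lesssim\sqrt{n_Q}$ w.o.p. Transfer this to $\hat\theta$ by (16), and subtract the corresponding sum for $\theta^*$.

**Part 2.** Since $[\mu_\theta]_\nu\le\mathbb E_\theta[[f]_\nu\mid\text{data}]$, the same transfer gives $[g]_\nu\lesssim1$. Likewise $\sup_{\mathcal X}|g|\lesssim1$. If $\rho^{-2\nu}<\log^3T$, this proves part 2, and part 1 is trivial. Assume otherwise.

Split $\mathcal X$ into equal cubes of side $\asymp\rho$. On each, fit a polynomial of degree $\lceil s\rceil$ to the random queries by least squares. Each cube expects $\asymp\rho^{-2\nu}$ such queries. By Bernstein's inequality, w.o.p. all the counts and polynomial Gram matrices are within a factor of two of their means. Condition on such random locations.

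The fit has the form $\tilde f(x)=\sum_{i\in J}w_i(x)y_i$. Its weights reproduce polynomials of degree $\lceil s\rceil$, vanish unless $|x_i-x|\le C\rho$, and satisfy

$$\sum_i|w_i(x)|\le C,\qquad\sum_iw_i(x)^2\le C\rho^{2\nu}.$$

Taylor's theorem and Gaussian tails give $\|\sup_{\mathcal X}|f-\tilde f|\|_{\rm mom}\lesssim\rho^\nu$. Taking conditional expectations gives $\sup_{\mathcal X}|\mu_\theta-\tilde f|\lesssim\rho^\nu$ w.o.p. under $P_\theta$. Now (16) proves part 2.

**Part 1.** Fix $\theta$, and put $\delta=\theta-\theta^*$. Let $r=K\rho$ for a large constant $K$, and let $\varepsilon=r^2|\delta_0|+\max_{j\ge1}|\delta_j|\ge\mathrm{err}(\theta)$. Write $F=1/\lambda_\theta-1/\lambda_*$. The mean value theorem gives

$$F(\omega/r)=-r^{2s}W(\omega)\pi(\omega),\qquad\pi(\omega)=r^2\delta_0+\sum_{j\ge1}\delta_j\omega_j^2,\qquad W\asymp(r^2+|\omega|^2)^{-s-1}.$$

We have $|\pi(\omega)|\le\varepsilon(1+|\omega|^2)$. For some $\omega^0\in\{\mathbf e_1,\dots,\mathbf e_d,2\mathbf e_1\}$, we also have $|\pi|\ge c\varepsilon$ on fixed neighborhoods of $\pm\omega^0$, with one sign.

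Fix a nonzero $\chi\in C_c^\infty$. Let $\varphi$ be the $(\lceil s\rceil+1)$-th power of the Laplacian applied to $\chi(x/K_0)\cos(\omega^0\cdot x)$. It annihilates polynomials of degree $\lceil s\rceil$. For a large constant $K_0$, its Fourier transform concentrates near $\pm\omega^0$, so that

$$c\varepsilon r^{2\nu}\le\Big|\int|\hat\varphi(r\xi)|^2F(\xi)\,d\xi\Big|\le\int|\hat\varphi(r\xi)|^2|F(\xi)|\,d\xi\le C\varepsilon r^{2\nu}.$$

Place copies $\varphi_Q=r^{-d}\varphi((\cdot-x_Q)/r)$ well inside $\asymp r^{-d}$ disjoint cubes $Q\subset\mathcal X$ of side $Cr$. Define vectors $v_Q\in\mathbb R^J$ by $v_{Q,i}=\int\varphi_Qw_i$.

By polynomial reproduction, $\sum_iv_{Q,i}e^{-i\xi\cdot x_i}$ differs from $\hat\varphi_Q(\xi)$ by at most $C\min(1,|\rho\xi|^{\lceil s\rceil+1})$. Also $|F(\xi)|\le C\varepsilon|\xi|^{-2s}(1+|\rho\xi|^{-2})$. The difference thus has squared norm at most $C\varepsilon\rho^{2\nu}$ in $L^2(|F|)$. Let $\Sigma_\theta$ be the covariance of $(y_i)_{i\in J}$ given the locations. For $K$ large,

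$$|v_Q^\top(\Sigma_\theta-\Sigma_*)v_Q|\ge c\varepsilon r^{2\nu}.$$

Each $v_Q$ is supported in $Q$, annihilates polynomials of degree $\lceil s\rceil$, and has bounded $\ell^1$ norm. The Bramble–Hilbert lemma [7] and Sobolev embedding approximate any $u\in H$ on $Q$ by such a polynomial, with uniform error at most $Cr^\nu|u|_{H^s(Q)}$. Hence

$$\sum_Q\Big(\sum_iv_{Q,i}u(x_i)\Big)^2\le Cr^{2\nu}\|u\|_H^2.$$

Together with $|v_Q|^2\le C\rho^{2\nu}$, this shows that the matrix $(v_Q^\top\Sigma_*v_{Q'})$ has norm at most $Cr^{2\nu}$. Therefore

$$\big\|\Sigma_*^{-1/2}(\Sigma_\theta-\Sigma_*)\Sigma_*^{-1/2}\big\|_F^2\ge cr^{-4\nu}\sum_Q\big(v_Q^\top(\Sigma_\theta-\Sigma_*)v_Q\big)^2\ge c\,\mathrm{err}(\theta)^2\rho^{-d}.$$

The two covariances are comparable up to constants. So the Hellinger affinity of the two Gaussian laws is at most $\exp(-c\,\mathrm{err}(\theta)^2\rho^{-d})$.

If $\mathrm{err}(\theta)\ge\rho^{d/2}\log T$, the likelihood ratio test between $\theta$ and $\theta^*$ based on the random queries is correct w.o.p. under both. Apply (16) to the event that it prefers $\theta^*$. This shows that $\hat\theta\ne\theta$ w.o.p. A union bound over the grid completes the proof. ∎

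### B.4 Proof of Proposition 6.2

Write $\theta=\hat\theta$, $B=B(x,R)$ and $\sigma=\sigma_*(x)$. Choose an even integer $p\asymp\log T$, and put $L=R/\log^4T$ and $L'=R/\log T$.

Take a smooth even $0\le\psi\le1$ that equals $1$ on $|\xi|\le1/L$, vanishes on $|\xi|\ge2/L$, and satisfies $|\partial^a\psi|\le(CpL)^{|a|}$ for $|a|\le p$. One obtains it by convolving an indicator with $p$ mollifiers of width $c/(pL)$.

**Step 1: Two bounds on posterior means.** Fix $\vartheta\in\Theta$ and work under $P_\vartheta$. The posterior covariance operator on $H$ is

$$\Sigma_t=\Big(\mathrm I+\sum_{i\le t}k_{x_i}\otimes k_{x_i}\Big)^{-1},\qquad k_{x'}=k_\vartheta(x',\cdot).$$

The posterior mean is a martingale $\sum_th_tZ_t$, with $h_t\otimes h_t=\Sigma_{t-1}-\Sigma_t$. Hence $\langle\mu_\vartheta,v\rangle_\vartheta$ is sub-Gaussian with variance parameter $\|v\|_\vartheta^2$.

Take $v$ to be translates of the inverse Fourier transform of $\psi$, for which $\|v\|_\vartheta\le CL^{-s-d/2}$. A polynomially fine net and (16) give, w.o.p. under $P_*$,

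$$\sup_B|(\psi\lambda_\vartheta)(\mathrm D)\mu_\vartheta|\lesssim R^{-s-d/2},\qquad\vartheta\in\{\theta,\theta^*\}.\tag{17}$$

Next take $\vartheta=\theta^*$, and let $\Pi$ be the orthogonal projection onto the functions in $H$ that vanish outside $B$. Then $\Pi k_{x'}=0$ for $x'\notin B$. Put $M=\sum_{x_t\in B}\Pi k_{x_t}\otimes\Pi k_{x_t}$. On the range of $\Pi$, the Schur complement inequality gives $\Pi\Sigma_T\Pi\succeq(\mathrm I+M)^{-1}$. Thus

$$\sum_t\|\Pi h_t\|^2\le\mathrm{tr}\,M(\mathrm I+M)^{-1}\le\min\{T,I(B)\}.$$

By (5), w.o.p.,

$$|\langle v,\mu_*\rangle_*|\lesssim\sqrt{1+I(B)}\,\|v\|_*\quad\text{for all }v\in H\text{ supported in }B.\tag{18}$$

The rest of the proof is deterministic.

**Step 2: A localized representer.** Define

$$\tilde\lambda=(1-\psi)\lambda_\theta+L^{-2s},\qquad A=(1-\psi)(1-\lambda_\theta/\lambda_*).$$

Then $\tilde\lambda\asymp(L^{-1}+|\xi|)^{2s}$. Write $\|\cdot\|$ for its norm. For $|\xi|\ge1/L\ge1/\rho$, the symbols $\lambda_\theta,\lambda_*$ are analytic on a complex polydisc of radius $c|\xi|$ around $\xi$. Their ratio there is $1+O(\mathrm{err}(\theta))$. Cauchy's estimates give, for $|a|\le p$,

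$$|\partial^a\tilde\lambda|\le C(CpL)^{|a|}\tilde\lambda,\qquad|\partial^aA|\le C\,\mathrm{err}(\theta)(CpL)^{|a|}.\tag{19}$$

Let $u\in H$ satisfy $\langle u,v\rangle_{\tilde\lambda}+[u,v]=v(x)$ for all $v\in H$. By (2), $\|u\|^2+[u,u]=u(x)\le C\sigma\sqrt{u(x)}$. So $\|u\|\le C\sigma$.

Put $u_a(x')=((x'-x)/L')^au(x')$. These functions lie in $H$, since $u$ is a finite combination of translates of the kernel with spectral density $1/\tilde\lambda$. For $a\ne0$, multiply the equation

$$\tilde\lambda(\mathrm D)u+\sum_tu(x_t)\delta_{x_t}=\delta_x$$

by $((x'-x)/L')^a$. The right side vanishes, and Leibniz's rule in frequency gives

$$\tilde\lambda(\mathrm D)u_a+\sum_tu_a(x_t)\delta_{x_t}=-\sum_{0\ne b\le a}\binom ab(i/L')^{|b|}(\partial^b\tilde\lambda)(\mathrm D)u_{a-b}.$$

Pair this with $u_a$, drop the nonnegative term $[u_a,u_a]$, and use (19):

$$\|u_a\|\le C\big((1+CpL/L')^p-1\big)\max_{|b|<|a|}\|u_b\|.$$

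The prefactor is $o(1)$ because $p^2L/L'\to0$. By induction, $\|u_a\|\le C\sigma$ for all $|a|\le p$. For $w=A(\mathrm D)u$, the same Leibniz formula gives $\|w_a\|\le C\,\mathrm{err}(\theta)\sigma$.

Let $\chi$ be a fixed smooth cutoff, rescaled to be supported in $B$ and equal to $1$ on $B(x,R/2)$. Both $\chi$ and $(1-\chi)|2(x'-x)/R|^{-p}$ have derivatives of order $j\le\lceil s\rceil$ bounded by $CL^{-j}$. So they are bounded multipliers for $\|\cdot\|$. Expanding $|x'-x|^p$ into $d^{p/2}$ monomials gives

$$\|(1-\chi)u\|+\|(1-\chi)w\|\le(CL'/R)^p\sigma.\tag{20}$$

The factor $(CL'/R)^p$ is smaller than every fixed power of $1/T$.

**Step 3: Representing $g(x)$.** Subtracting the equations (2) gives $[u,g]=\langle u,\mu_*\rangle_*-\langle u,\mu_\theta\rangle_\theta$. Insert this into $g(x)=\langle u,g\rangle_{\tilde\lambda}+[u,g]$ to get

$$g(x)=L^{-2s}\int ug-\langle u,\mu_\theta\rangle_{\psi\lambda_\theta}+\langle u,\mu_*\rangle_{\psi\lambda_*}+\langle w,\mu_*\rangle_*.$$

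Both posterior means have $\|\cdot\|$-norm at most $T^C$. By (20), replacing $u,w$ by $\chi u,\chi w$ therefore costs $o(\sigma)$. Moreover,

$$\|\chi u\|_{L^1}\le CR^{d/2}L^s\|u\|\le CR^{s+d/2}\sigma.$$

In absolute value, the first term is then $\lesssim\sigma R^{-\nu}\sup_B|g|$. The next two are $\lesssim\sigma$ by (17). The last is $\lesssim\sigma\,\mathrm{err}(\theta)\sqrt{1+I(B)}$ by (18). Part 1 of Proposition 6.1 completes the proof. ∎

### B.5 Proof of Theorem 6.3

W.o.p., the functions $f,\mu_*,\mu_{\hat\theta},\sigma_*$ are Hölder continuous with a fixed exponent and constants at most $T^C$. Also $\sigma_*\ge cT^{-1/2}$. It thus suffices to treat the points $x$ of a polynomially fine grid. There $|f(x)-\mu_*(x)|\lesssim\sigma_*(x)$ w.o.p., by Gaussian tails. Put $z=\sqrt{\beta^\star}$. It remains to show that $|g(x)|\lesssim z\sigma_*(x)$.

Assume the conclusions of Proposition 6.1, and of Proposition 6.2 for all grid points and dyadic $R$. Divide $g$ by a power of $\log T$, so that parts 2 and 3 of Proposition 6.1 hold with constant $1$. The inequality in Proposition 6.2 is preserved. For a dyadic cube $Q$ of side $r\ge r_0$, part 3 gives

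$$\inf_Q|g|\ge cr^\nu\quad\Longrightarrow\quad n_Qr^{2\nu}\le C,\tag{21}$$

since $g$ then has one sign on $Q$.

Write $\|D^jg\|=\max_{|e|=1}|\partial_e^jg|$. Define

$$R_1=\max_{0\le j\le q}\|D^jg(x)\|^{1/(\nu-j)},$$

and let $j$ attain the maximum. The Taylor polynomial of $g$ at $x$ is $O(\rho^\nu)$ on a cube in $\mathcal X$ of side $\rho/2$ with vertex $x$. Hence $R_1\le C\rho$.

If $R_1\le Cr_0$, then $|g(x)|\le CT^{-1/2}$ and we are done. Otherwise, put $C_1=1+\sqrt d$. For a small constant $c_1$, we have $c_1R_1\le\rho$, and Taylor's theorem gives

$$\|D^jg(x')-D^jg(x)\|\le\tfrac14R_1^{\nu-j},\qquad|g(x')|\le CR_1^\nu\qquad\text{on }B(x,C_1c_1R_1).\tag{22}$$

**Case $j=0$.** Take a dyadic $R\le c_1R_1$ with $R\asymp R_1$. The $O(1)$ dyadic cubes of side $R$ that meet $B(x,R)$ lie in $B(x,C_1R)$ and satisfy (21). By (7), $I(B(x,R))\lesssim1$. Proposition 6.2 gives $|g(x)|\lesssim\sigma_*(x)$. This case covers all $\nu\le1$.

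**Case $j\ge1$.** We first prove that for every dyadic $R\in[r_0,c_1R_1]$,

$$I(B(x,R))\lesssim(TR^{2\nu})^\eta.\tag{23}$$

Put $B^+=B(x,C_1R)$. By (22), there is a spherical cap of fixed size whose directions $e$ satisfy $|\partial_e^jg|\ge R_1^{\nu-j}/4$ throughout $B^+$. Choose a basis from this cap with bounded condition number.

On a line in a basis direction, $g$ and its derivative have at most $j$ zeros each in $B^+$. So $\Phi=\log(|g|+r_0^\nu)$ has boundedly many monotone pieces on that line, and total variation $O(\log T)$. Integrating over lines gives

$$\int_{B^+}|\nabla\Phi|\le CR^{d-1}\log T.\tag{24}$$

Let $Q\subset B^+$ be a dyadic cube of side $r\in[r_0,R]$, and put $M_Q=\sup_Q|g|$. The lower bound on $|\partial_e^jg|$ gives $M_Q\ge cR_1^{\nu-j}r^j\ge cr^\nu$. Taylor's theorem and equivalence of norms on polynomials then give $\sup_Q|\nabla g|\le CM_Q/r$.

Call $Q$ *flat* if $\inf_Q|g|\ge M_Q/4$. Flat cubes satisfy (21). If $Q$ is not flat, the gradient bound shows that $\{|g|\le M_Q/3\}$ and $\{|g|\ge2M_Q/3\}$ each occupy volume at least $cr^d$ in $Q$. Since $M_Q\ge cr_0^\nu$, the values of $\Phi$ on these two sets differ by at least a positive constant. The $L^1$ Poincaré inequality yields $\int_Q|\nabla\Phi|\ge cr^{d-1}$. By (24), at most $C(R/r)^{d-1}\log T$ cubes of side $r$ are not flat.

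Start from the dyadic cubes of side $R$ that meet $B(x,R)$. Subdivide every cube that is not flat, stopping at a dyadic side $h\in[r_0,R]$ with $h\asymp R(TR^{2\nu})^{-1/(2\nu+d-1)}$. This produces $\lesssim(R/h)^{d-1}$ cubes, each flat or of side $h$. By (7) and (21),

$$I(B(x,R))\lesssim(R/h)^{d-1}+Th^{2\nu}\asymp(TR^{2\nu})^\eta,$$

which is (23).

If $d=1$, then $\eta=0$, and taking $R\asymp R_1$ gives $|g(x)|\lesssim\sigma_*(x)$. If $d\ge2$, take a dyadic $R\in[r_0,c_1R_1]$ with $R\asymp\max(r_0,R_1z^{-1/(\nu-1)})$. By (1) and the definition of $z$,

$$(R_1/R)^{\nu-1}\le Cz,\qquad\rho^d(TR^{2\nu})^\eta\le C+C(T\rho^{2\nu+d/\eta})^\eta z^{-2\eta\nu/(\nu-1)}\le Cz^2.$$

On the ball in (22), Taylor's theorem also gives $|\nabla g|\le CR_1^{\nu-1}$. Fix a large constant $C_2$.

- Suppose $|g(x)|\le C_2R_1^{\nu-1}R$. Then $R^{-\nu}\sup_{B(x,R)}|g|\le Cz$. Proposition 6.2 and (23) give $|g(x)|\lesssim z\sigma_*(x)$.
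- Suppose $|g(x)|>C_2R_1^{\nu-1}R$. Choose a dyadic $R'\in[R,c_1R_1]$ with $R'\asymp|g(x)|R_1^{1-\nu}$, small enough that $|g|\asymp|g(x)|\ge cR'^\nu$ on $B(x,C_1R')$. By (21) and (7), $I(B(x,R'))\lesssim1$. Also $R'^{-\nu}\sup_{B(x,R')}|g|\le C(R_1/R')^{\nu-1}\le Cz$. Proposition 6.2 at radius $R'$ gives the same conclusion.

Since $\sigma_*\asymp\sigma_{\hat\theta}$, the theorem follows. ∎
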